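\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,array}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\beta_{\mathrm{s}}}
\newcommand{\bp}{\beta_{\mathrm{p}}}

\begin{document}
\title{Joint Systematic MDS-Coded Private Information Retrieval for $K=Mt$:
Stronger Bounds and Schemes within $1/N$ of Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $M$ files are encoded together by a systematic $(N,K)$ MDS array code with $K=Mt$, so that each file occupies $t$ systematic servers. A user wants one file and must hide its index from each server. We study the largest retrieval rate $C$ when the code, the field and the file size may be chosen freely. Xu, Shi, Lan and Fang proved that $C\le U=(N-K+t)/N$, with equality for $N\le K+t$. For larger $N$, the rate of their scheme decreases to $1/M$, whereas $U$ increases to $1$.

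We prove that $U-1/N\le C\le U$ for all $N>K$, and that $C=U$ if and only if $M=2$ or $N\le K+t$. In the remaining case, $M\ge3$ and $N>K+t$, we give a strictly stronger upper bound, valid also for nonlinear schemes, together with two explicit schemes whose file size is in general exponential in $K$. For $M\ge 3$ and $N\ge K+2t$, these results determine $U-C$ up to an absolute constant factor. If $K/N$ stays bounded away from $0$ and $1$ and $M\to\infty$, they give $C=(N-K+t-1+O(M^{-1/2}))/N$. The exact value of $C$ for given $M\ge3$ and $N>K+t$ remains open.
\end{abstract}

\section{Introduction}
Private information retrieval (PIR), which originates with Chor \textit{et al.}~\cite{CGKS}, lets a user obtain one of $M$ files from $N$ servers while no single server learns which file is wanted. For large files, the usual measure of efficiency is the \emph{retrieval rate}, the ratio of the file size to the total download. Its supremum is the \emph{capacity}. Sun and Jafar~\cite{SJ} found the capacity for replicated storage. When each file is encoded on its own by an $[N,K]$ MDS code, Banawan and Ulukus~\cite{BU} showed that the capacity is $C_\oplus=\frac{1-K/N}{1-(K/N)^M}$. Separate encoding is also assumed in the PIR schemes for regenerating codes in~\cite{DN,LTFH}, while~\cite{Tian,GZT} study storage with no structural restriction.

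Sun and Tian~\cite{ST} discovered that one can exceed $C_\oplus$ by encoding the files jointly. Their codes have dimension $K=Mt$ and place each file on $t$ systematic servers. They treat the case $N=K+t$ and the case $M=2$, $t\mid N$. Xu, Shi, Lan and Fang~\cite{XSLF} formulated the capacity $C$ for this storage pattern. They proved that
\begin{equation}\label{eq:U}
C\le U\triangleq1-\Big(1-\frac1M\Big)\frac KN=\frac{N-K+t}{N}
\end{equation}
for all $N$, and that equality holds for $N\le K+t$ \cite[Thms.~6 and~10]{XSLF}.

The condition $N\le K+t$ confines the code rate to $K/N\ge M/(M+1)$. For $N>K+t$, the scheme in \cite[Construction~2]{XSLF} has rate $\frac{N+K-t}{MN}$, and simply ignoring all but $K+t$ servers gives the larger rate $\frac2{M+1}$. For $M\ge3$ these rates are at most $1/2$, although $U\to1$ as $N\to\infty$. Two questions therefore remain:
\begin{itemize}
\item[(1)] For which parameters is $U$ the capacity?
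\item[(2)] When it is not, how far below $U$ does the capacity lie?
\end{itemize}

\subsection{Contributions}
We answer the first question completely and the second to within $1/N$. All results concern $K=Mt$ and the storage pattern above, with the code, the field and the file size left to the designer. Write $r=N-K$.
\begin{itemize}
\item[(i)] We show that $C=U$ \emph{if and only if} $M=2$ or $N\le K+t$. The new parts are a capacity-achieving scheme for two files and every $N$ (Theorem~\ref{thm:two}), and an upper bound strictly below $U$ for $M\ge3$ and $N>K+t$ (Theorem~\ref{thm:ub}).

\item[(ii)] For $M\ge3$ and $N>K+t$, we construct a scheme of rate $(N-K+t-1)/N$, and a variant that is better for large $N$ (Theorem~\ref{thm:many}). Combined with the upper bound, they give
\begin{equation}\label{eq:main}
\frac{r-t}{2r+3}\,\min\Big\{1,\frac{(M-1)K}{N+M-1}\Big\}
\ \le\ N(U-C)\ \le\
\min\Big\{1,\frac{(M-1)K}{N-M}\Big\}.
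\end{equation}
The ratio of the right side to the left side is less than $13$ for $r\ge2t$, and it tends to $2$ as $r/t\to\infty$. In particular, $U-C\to0$ as $N\to\infty$ at every code rate.

\item[(iii)] With many files, the loss $1/N$ is asymptotically exact. If $K/N$ stays bounded away from $0$ and $1$ and $M\to\infty$, then $N(U-C)=1-O(M^{-1/2})$, uniformly in $t$.
\end{itemize}
These statements are collected in Theorem~\ref{thm:main}. Table~\ref{tab:schemes} compares the schemes. For $M\ge3$, the higher rates come with a much larger file size than in~\cite{XSLF}.

\begin{table}[htbp]
\centering
\caption{Joint systematic MDS-coded PIR schemes for $K=Mt$, where $r=N-K$.}
\label{tab:schemes}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Parameters & Retrieval rate & File size $L$\\
\hline
\cite{ST} & $N=K+t$, or $M=2$ and $t\mid N$ & $U$ & $r+t$\\
\hline
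\cite[Construction 1]{XSLF} & $N\le K+t$ & $U$ & $t(r+t)$\\
\hline
\cite[Construction 2]{XSLF} & $N>K+t$ & $\frac{N+K-t}{MN}$ & $t(N+K-t)$\\
\hline
\textbf{Construction 1} & $M=2$, $N>K$ & $U$ & $t(r+t)$\\
\hline
\textbf{Construction 2A} & $M\ge3$, $N>K+t$ & $U-\frac1N$ & $t(r+t-1)(r-t)^K$\\
\hline
\textbf{Construction 2B} & $M\ge3$, $N\ge K+t+M-1$ & $U-\frac{(M-1)K}{N(N-M)}$ & $t(r+t-M)(r-t-M+2)^K$\\
\hline
\end{tabular}
\end{table}

Several ingredients come from earlier work. Lemma~\ref{lem:cut} is a cut-set argument of the kind used for node repair~\cite{DGWWR}, with its slack retained. Holding one server's query fixed while the desired index changes is a familiar step in PIR converses~\cite{BEP,Tian}. Construction~1 extends the two-file alignment of~\cite{ST}, with generic diagonal matrices in place of cyclic shifts. Construction~2 uses the diagonal array codes of Ye and Barg~\cite{YB} and their method of adding the parity checks of neighboring rows. It permutes rows at random as in~\cite{ST,XSLF}, and its low-degree polynomial queries are in the spirit of~\cite{FGHK,JSJ}. The two main new steps are the inequality in Lemma~\ref{lem:key} and a way to conceal the direction of a Ye--Barg repair at the cost of one parity check.

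\subsection{Organization}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:ub} proves the upper bounds. Section~\ref{sec:con} gives the constructions and compares them with the bounds and with earlier schemes. Section~\ref{sec:end} lists what remains open.

\section{System Model}\label{sec:model}
We write $[a:b]=\{a,\dots,b\}$ and $[n]=[1:n]$, with $[0]=\emptyset$. Vectors are in bold, $\langle\cdot,\cdot\rangle$ is the standard bilinear form, and $0^0=1$. Entropies are taken to base $q$. Throughout, $M\ge2$, $t\ge1$, $K=Mt$ and $r=N-K\ge1$.

\subsection{The Joint Storage System}
The files $W_1,\dots,W_M$ are independent and uniform on $\F_q^L$, where $L=t\ell$. Server $n\in[N]$ holds $\bc_n\in\F_q^\ell$, and $\bc_\Gamma=(\bc_n)_{n\in\Gamma}$. The tuple $(\bc_1,\dots,\bc_N)$ is a codeword of a linear $(N,K;\ell)$ MDS array code, so the contents of any $K$ servers determine all files. These contents have $K\ell=ML$ symbols in total, and hence they are independent and uniform.

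The storage pattern is the one denoted by $\ell I_M\otimes\mathbf 1_t$ in~\cite{XSLF}:
\[
W_i=\bc_{\chi_i},\qquad \chi_i=[(i-1)t+1:it],\qquad i\in[M].
\]
The servers in $[K]$ are called \emph{systematic}, and the other $r$ servers are called \emph{parity} servers.

\subsection{The PIR Model}
To retrieve $W_\theta$, the user proceeds in two phases.
\begin{itemize}
\item \textbf{Query phase.} The user draws a discrete random tuple $Q_\theta=(Q_\theta^{(1)},\dots,Q_\theta^{(N)})$, independent of the files, and sends $Q_\theta^{(n)}$ to server $n$.
\item \textbf{Response phase.} Server $n$ returns $A_\theta^{(n)}$, which is a fixed function of $(Q_\theta^{(n)},\bc_n)$. We put $A_\theta^\Gamma=(A_\theta^{(n)})_{n\in\Gamma}$.
\end{itemize}
A scheme must meet two requirements.
\begin{itemize}
\item[(1)] \emph{Correctness:} $H(W_\theta\mid A_\theta^{[N]},Q_\theta)=0$ for all $\theta$.
\item[(2)] \emph{Privacy:} for each $n$, the distribution of $Q_\theta^{(n)}$ does not depend on $\theta$.
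\end{itemize}
The rate is $R_{\rm PIR}=L/D$, where $D=\sum_nH(A_\theta^{(n)})$. For a construction we report the ratio of $L$ to the number of downloaded symbols, which is a lower bound on $R_{\rm PIR}$.

We denote by $C=C(M,N,K)$ the supremum of $R_{\rm PIR}$ over $q$, $\ell$, the storage code and the scheme. This is the capacity $C^{(s)}_{\text{JMDS-PIR}}$ of~\cite{XSLF} for the above pattern, with $q$ and $\ell$ treated as design parameters, as they are in the constructions there.

\section{Upper Bounds on the Capacity for $M\ge3$ and $N>K+t$}\label{sec:ub}
Fix a storage code and a scheme. By privacy,
\[
\beta_n\triangleq H(A_\theta^{(n)}\mid Q_\theta^{(n)})
\]
does not depend on $\theta$. Put $\beta(\Gamma)=\sum_{n\in\Gamma}\beta_n$, so that $D\ge\beta([N])$.

A scheme specifies the distribution of each $Q_\theta$, but its correctness, privacy and rate do not involve the joint distribution of $\mathcal Q=(Q_1,\dots,Q_M)$. We may therefore couple these tuples in any way, keeping $\mathcal Q$ independent of the files. Under every such coupling, $H(A_\theta^{(n)}\mid\mathcal Q)=\beta_n$. \emph{In the rest of this section, all entropies and mutual informations are conditioned on $\mathcal Q$, which we omit from the notation.}

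\subsection{Key lemmas}
For $\theta\in[M]$ and an $r$-subset $T\subseteq[N]\setminus\chi_\theta$, define the \emph{slack}
\[
\varepsilon_\theta(T)=\beta(\chi_\theta)+\beta(T)-L .
\]

\begin{lemma}\label{lem:cut}
Let $\Gamma=[N]\setminus(\chi_\theta\cup T)$. Then
$0\le H(A_\theta^T\mid W_\theta,A_\theta^\Gamma)\le\varepsilon_\theta(T)$.
\end{lemma}
\begin{proof}
The set $\Gamma\cup\chi_\theta$ has $K$ elements, so $A_\theta^\Gamma$ is independent of $W_\theta$. Correctness then gives
\[
L=I(W_\theta;A_\theta^{\chi_\theta\cup T}\mid A_\theta^\Gamma)
=H(A_\theta^{\chi_\theta\cup T}\mid A_\theta^\Gamma)-H(A_\theta^{\chi_\theta\cup T}\mid W_\theta,A_\theta^\Gamma)
\le\beta(\chi_\theta)+\beta(T)-H(A_\theta^T\mid W_\theta,A_\theta^\Gamma).\qedhere
\]
\end{proof}

The next lemma compares retrievals of $m$ files that send the same query to one server. If the slacks are small, these retrievals obtain nearly the same information from each server in $T$. However, a file that is interference in one retrieval must be decoded in another, and this limits $L$. The common server lies outside $T$ and outside the $m$ files, which is why we need $m<M$.

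\begin{lemma}\label{lem:key}
Let $2\le m\le M-1$, and let $\theta_1,\dots,\theta_m\in[M]$ be distinct. Let $\Omega$ be a set of $r+1$ servers disjoint from $\chi_{\theta_1}\cup\dots\cup\chi_{\theta_m}$. For $j\in\Omega$ and $T=\Omega\setminus\{j\}$,
\begin{equation}\label{eq:key}
(m-1)L\le\sum_{k=2}^mk\,\beta(\chi_{\theta_k})+\sum_{k=1}^m(r+m-k)\,\varepsilon_{\theta_k}(T)+r\beta_j-\beta(T).
\end{equation}
\end{lemma}
\begin{proof}
Relabel the files so that $\theta_k=k$. Write $\varepsilon_k=\varepsilon_k(T)$ and $\Gamma_k=[N]\setminus(\chi_k\cup T)$. Draw the query to server $j$ from its distribution, which is the same for all desired indices. For each $k$, draw the other entries of $Q_k$ from their conditional distribution given this query. Under this coupling,
\[
A_1^{(j)}=\dots=A_m^{(j)}\triangleq B.
\]

Let $Z=\bc_{[N]\setminus\Omega}$, the contents of $K-1$ servers. For each $k\in[m]$, the pair $(B,Z)$ determines $W_k$ and $A_k^{\Gamma_k}$. Hence Lemma~\ref{lem:cut} gives $H(A_k^T\mid B,Z)\le\varepsilon_k$. For $n\in T$, the MDS property makes $\bc_n$ independent of $Z$, and so
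\[
H(A_1^{(n)},\dots,A_m^{(n)})=H(A_1^{(n)},\dots,A_m^{(n)}\mid Z)
\le H(B)+\sum_{k=1}^mH(A_k^{(n)}\mid B,Z)\le\beta_j+\sum_{k=1}^m\varepsilon_k .
\]
Define $\nu_k=\sum_{n\in T}H(A_k^{(n)}\mid A_1^{(n)},\dots,A_{k-1}^{(n)})$, so that $\nu_1=\beta(T)$. Summing the last inequality over $n\in T$ and applying the chain rule yields
\begin{equation}\label{eq:nu}
\sum_{k=2}^m\nu_k\le r\beta_j-\beta(T)+r\sum_{k=1}^m\varepsilon_k .
\end{equation}

Now fix $k\in[2:m]$ and put $Y=\bc_{\Gamma_k}$. For $h<k$, we have $\chi_h\subseteq\Gamma_k$ and $\Gamma_h\subseteq\Gamma_k\cup\chi_k$. Thus $(A_h^{\chi_k},Y)$ determines $W_h$ and $A_h^{\Gamma_h}$, and Lemma~\ref{lem:cut} gives
\[
H(A_h^T\mid Y)\le H(A_h^{\chi_k})+H(A_h^T\mid A_h^{\chi_k},Y)\le\beta(\chi_k)+\varepsilon_h .
\]
The file $W_k$ is independent of $Y$ and is determined by $(Y,A_k^{\chi_k},A_k^T)$. Therefore
\begin{align*}
L&\le\beta(\chi_k)+H(A_k^T\mid Y)\\
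&\le\beta(\chi_k)+\sum_{h<k}H(A_h^T\mid Y)+H(A_k^T\mid A_1^T,\dots,A_{k-1}^T)\\
&\le k\,\beta(\chi_k)+\sum_{h<k}\varepsilon_h+\nu_k .
\end{align*}
Summing over $k\in[2:m]$ and using \eqref{eq:nu} proves \eqref{eq:key}.
\end{proof}

Different servers may send different amounts, so we average both lemmas over the choice of servers. Let $\bs$ and $\bp$ be the means of $\beta_n$ over the systematic and the parity servers, respectively. Define the affine function
\[
f(y)=t\bs+r\big(y\bs+(1-y)\bp\big)-L .
\]

\begin{lemma}\label{lem:avg}
The following statements hold.
\begin{itemize}
\item[(i)] $f(y)\ge0$ for $0\le y\le\min\{1,\frac{K-t}r\}$.
\item[(ii)] For $2\le m\le M-1$, put $a_m=\frac{(m+2)t}2$ and $b_m=\frac{mr}{m-1}+\frac m2$. Then
\[
L\le a_m\bs+b_mf(y)\qquad\text{for }\ \frac1{r+1}\le y\le\min\Big\{1,\frac{K-mt}{r+1}\Big\}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Both random experiments below are invariant under permutations of the files, of the servers within one $\chi_i$, and of the parity servers. Consequently, a sampled systematic server has expected $\beta_n$ equal to $\bs$, and a sampled parity server has expected $\beta_n$ equal to $\bp$.

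(i) Fix an integer $0\le s\le\min\{r,K-t\}$. Choose $\theta$ uniformly. Then choose $T$ uniformly among the $r$-subsets of $[N]\setminus\chi_\theta$ that contain exactly $s$ systematic servers. By Lemma~\ref{lem:cut}, $f(s/r)=\mathbb E\,\varepsilon_\theta(T)\ge0$. This covers both endpoints of the interval, and $f$ is affine.

(ii) Fix an integer $1\le s\le\min\{r+1,K-mt\}$ and put $y=s/(r+1)$. Choose distinct $\theta_1,\dots,\theta_m$ uniformly. Choose $\Omega$ uniformly among the sets allowed in Lemma~\ref{lem:key} that contain exactly $s$ systematic servers, and choose $j\in\Omega$ uniformly. Then
\[
\mathbb E\,\beta(T)=r\,\mathbb E\,\beta_j=r\big(y\bs+(1-y)\bp\big),\qquad
\mathbb E\,\beta(\chi_{\theta_k})=t\bs,\qquad
\mathbb E\,\varepsilon_{\theta_k}(T)=f(y).
\]
Taking expectations in \eqref{eq:key} gives
\[
(m-1)L\le\frac{(m-1)(m+2)}2\,t\bs+\Big(mr+\frac{m(m-1)}2\Big)f(y).
\]
This proves the claim at both endpoints of the interval, and hence on all of it.
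\end{proof}

\subsection{The upper bounds}
\begin{theorem}\label{thm:ub}
Let $M\ge3$ and $N>K+t$.
\begin{itemize}
\item[(i)] For every integer $m\ge2$ with $(m-1)N\le(M-1)(K-1)$,
\begin{equation}\label{eq:eta}
C\le U-\frac{\eta_m}N,\qquad\text{where}\quad
\eta_m=\frac{r-\frac{mt}2}{\frac{mr}{m-1}+\frac m2+2}.
\end{equation}
\item[(ii)] With no further restriction on $N$,
\[
C\le U-\frac{r-t}{(2r+3)N}\,\min\Big\{1,\frac{(M-1)K}{N+M-1}\Big\}<U.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Put $\bar\beta=(K\bs+r\bp)/N$ and $\Delta=(r+t)\bar\beta-L$. Correctness forces $\bar\beta>0$, and
\begin{equation}\label{eq:rate}
R_{\rm PIR}\le\frac L{N\bar\beta}=U-\frac{\Delta}{N\bar\beta}.
\end{equation}
It thus suffices to bound $\Delta/\bar\beta$ from below.

Let $y_0=(K-t)/N$. Since $t+ry_0=K(r+t)/N$ and $1-y_0=(r+t)/N$, we have $f(y_0)=\Delta$. Lemma~\ref{lem:avg}(i) gives $\Delta\ge0$, which recovers \eqref{eq:U}. It also gives $f(0)\ge0$, which is equivalent to
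\[
\bs\le\bar\beta+\frac{\Delta}{K-t}.
\]
For $2\le m\le M-1$ we have $a_m\le(M+1)t/2\le K-t$, and so $a_m\bs\le a_m\bar\beta+\Delta$. Insert this and $L=(r+t)\bar\beta-\Delta$ into Lemma~\ref{lem:avg}(ii). For every $y$ in the interval of that statement, we obtain
\begin{equation}\label{eq:master}
\Big(r-\frac{mt}2\Big)\bar\beta\le2\Delta+b_mf(y).
\end{equation}

We next determine when $y_0$ lies in this interval. Clearly $y_0<1$. Also $y_0>1/(r+1)$, because
$(K-t)(r+1)-N=r(K-t-1)-t\ge r-t>0$. Finally,
\begin{equation}\label{eq:id}
\frac{K-mt}{r+1}-y_0=\frac{t\,\big[(M-1)(K-1)-(m-1)N\big]}{(r+1)N}.
\end{equation}

(i) The hypothesis implies $m\le M-1$, since $K-1<N$. By \eqref{eq:id}, we may take $y=y_0$ in \eqref{eq:master}. This gives $(r-mt/2)\bar\beta\le(b_m+2)\Delta$, that is, $\Delta\ge\eta_m\bar\beta$.

(ii) If $N\le(M-1)(K-1)$, the minimum equals $1$ and the claim is (i) with $m=2$. Suppose that $N>(M-1)(K-1)$. Then $N\ge2K-1$, and so $r\ge K-t$. Put
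\[
y_1=\frac{K-2t}{r+1},\qquad y_2=\frac{K-t}r .
\]
By \eqref{eq:id}, we have $\frac1{r+1}\le y_1<y_0<y_2\le1$. Write $y_0=wy_1+(1-w)y_2$ with $0<w<1$. Since
\[
r(y_2-y_0)=\frac{K(K-t)}N
\qquad\text{and}\qquad
r(y_2-y_1)=t+y_1<t+y_0=\frac{t(N+M-1)}N,
\]
we get $w>\frac{(M-1)K}{N+M-1}$. Lemma~\ref{lem:avg}(i) gives $f(y_2)\ge0$, and therefore $\Delta=f(y_0)\ge wf(y_1)$. Now apply \eqref{eq:master} with $m=2$ and $y=y_1$:
\[
(r-t)\bar\beta\le2\Delta+\frac{(2r+1)\Delta}w\le\frac{(2r+3)\Delta}w .
\]
Together with \eqref{eq:rate}, this proves (ii).
\end{proof}

\begin{remark}
The proof uses the storage code only through the identity $W_i=\bc_{\chi_i}$ and the independence of the contents of any $K$ servers. The bounds therefore hold for all $q$ and $\ell$, for arbitrary answer functions, and also for nonlinear MDS storage codes.
\end{remark}

\section{Constructions of Joint Systematic MDS-Coded PIR Schemes}\label{sec:con}
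We begin with an example of the main construction. We then treat $M=2$ and $M\ge3$ in turn.

\subsection{An example for $(M,N,K)=(4,7,4)$}
In a Ye--Barg code, the rows are indexed by the points of a grid, and server $j$ is repaired by adding rows along the $j$th direction. Used directly for PIR, this would reveal $j$. We instead add neighboring rows in the directions of \emph{all} files, and cancel the unwanted terms with linear polynomials.

\begin{example}
Let $M=K=4$ and $N=7$, so that $t=1$ and $r=3$. Choose eleven distinct field elements: $\alpha_{j,0},\alpha_{j,1}$ for $j\in[4]$, and $\alpha_5,\alpha_6,\alpha_7$. For $\bx\in\Z_2^4$, put $\alpha_n(\bx)=\alpha_{n,x_n}$ if $n\le4$, and $\alpha_n(\bx)=\alpha_n$ otherwise. Server $n$ stores $48$ symbols $c_n(\bx,h)$, with $\bx\in\Z_2^4$ and $h\in[3]$, subject to
\[
\sum_{n=1}^7\alpha_n(\bx)^i\,c_n(\bx,h)=0,\qquad i=0,1,2.
\]

Suppose that $W_1$ is wanted. The user picks a uniformly random ordering $(h,h')$ of $\{2,3\}$ and runs one round for each $\bx$. Within this round, let $\be_j$ be the $j$th unit vector, and set $g_1=1$ and $g_j(X)=X-\alpha_j(\bx+\be_j)$ for $j=2,3,4$. With fresh independent uniform $z_1,\dots,z_4\in\F_q^*$, define
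\[
y_n=c_n(\bx,h)+\sum_{j\in[4]\setminus\{n\}}z_j\,g_j(\alpha_n(\bx))\,c_n(\bx+\be_j,1).
\]
Each server $n\ne1$ returns $y_n$. Server $1$ returns the same expression with $h'$ in place of $h$. Every server sees a uniform element of $\{2,3\}$ and independent uniform nonzero coefficients, whichever file is wanted.

The parity checks of the five rows involved combine to
\[
\sum_{n=1}^7\alpha_n(\bx)^i\,y_n+\alpha_1(\bx+\be_1)^i\,z_1\,c_1(\bx+\be_1,1)=0,\qquad i=0,1.
\]
These two equations determine $y_1$ and $c_1(\bx+\be_1,1)$. After all $16$ rounds, every symbol $c_1(\cdot,1)$ is known. Then $y_1$ yields $c_1(\bx,h)$, and the answer of server $1$ yields $c_1(\bx,h')$.

The rate is $48/(16\cdot7)=3/7$. By comparison, \cite[Construction~2]{XSLF} gives $5/14$, and using only five servers gives $2/5$. Theorem~\ref{thm:ub} lowers the upper bound from $4/7$ to $34/63$.
\end{example}

\subsection{Construction for $(M=2,\,N>K,\,K=2t)$}
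Let $\ell=N-t$ and $q>K+\binom NK+1$. Fix distinct $\xi_1,\dots,\xi_\ell\in\F_q$ and a systematic generator matrix of an $[N,K]$ MDS code over $\F_q$. Write its $n$th column as $(\mathbf a_n,\mathbf b_n)^\intercal$, with $\mathbf a_n,\mathbf b_n\in\F_q^t$. By the MDS property, any $t$ of the $\ell$ vectors $\mathbf a_n$, $n\notin\chi_2$, are linearly independent. The same holds for the vectors $\mathbf b_n$, $n\notin\chi_1$.

\begin{lemma}\label{lem:gamma}
There exist $\gamma_{n,h}\in\F_q^*$, for $n\in[N]$ and $h\in[\ell]$, with the following properties.
\begin{itemize}
\item[(i)] For each $h$, replacing every parity column by $(\gamma_{n,h}\mathbf a_n,\mathbf b_n)^\intercal$ gives a generator matrix of an MDS code.
\item[(ii)] Each of the following two families of $t\ell$ linear forms determines $(\mathbf u_1,\dots,\mathbf u_\ell)\in(\F_q^t)^\ell$:
\begin{align}
&\sum_{h=1}^\ell\gamma_{n,h}\,\xi_h^i\,\langle\mathbf a_n,\mathbf u_h\rangle,&& n\notin\chi_2,\ 0\le i<t;\label{eq:E1}\\
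&\sum_{h=1}^\ell\gamma_{n,h}^{-1}\,\xi_h^i\,\langle\mathbf b_n,\mathbf u_h\rangle,&& n\notin\chi_1,\ 0\le i<t.\label{eq:E2}
\end{align}
\end{itemize}
\end{lemma}
\begin{proof}
Regard the $\gamma_{n,h}$ as variables, and let $P_1$ be the determinant of the system \eqref{eq:E1}. Specialize the $\ell\times\ell$ matrix $(\gamma_{n,h})_{n\notin\chi_2,\,h\in[\ell]}$ to a circulant $0$--$1$ matrix with $t$ ones in each row and column. For fixed $n$, the $t$ forms in \eqref{eq:E1} become a Vandermonde system. They determine $\langle\mathbf a_n,\mathbf u_h\rangle$ for the $t$ indices $h$ with $\gamma_{n,h}=1$. For each $h$, we thus know the products of $\mathbf u_h$ with $t$ independent vectors, and hence $\mathbf u_h$ itself. So $P_1$ is a nonzero polynomial, of degree at most $t$ in each variable.

The same argument shows that the determinant of \eqref{eq:E2} is a nonzero polynomial in the $\gamma_{n,h}^{-1}$, of degree at most $t$ in each. Multiplying it by $\prod_{n,h}\gamma_{n,h}^t$ gives a nonzero polynomial $P_2$ in the $\gamma_{n,h}$, again of degree at most $t$ in each.

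Let $P_3$ be the product of all $K\times K$ minors of the $\ell$ matrices in (i). It does not vanish when all variables equal $1$, and it has degree at most $\binom NK$ in each variable. Thus $P_1P_2P_3$ is nonzero and has degree less than $q-1$ in each variable. It cannot vanish on all of $(\F_q^*)^{N\ell}$.
\end{proof}

\noindent\rule{\linewidth}{1pt}
\textbf{Construction 1: Scheme for $M=2$ and $N>K=2t$}\\[-0.5em]
\rule{\linewidth}{0.5pt}
\begin{itemize}
\item \textbf{Storage System:} Fix $\gamma_{n,h}$ as in Lemma~\ref{lem:gamma}. Write $\bc_n=(c_n(h))_{h\in[\ell]}$ and $\mathbf w_k(h)=(c_n(h))_{n\in\chi_k}$ for $k=1,2$. Parity server $n$ stores
\[
c_n(h)=\gamma_{n,h}\langle\mathbf a_n,\mathbf w_1(h)\rangle+\langle\mathbf b_n,\mathbf w_2(h)\rangle,\qquad h\in[\ell].
\]
\item \textbf{Query Phase:} The user draws $(z_1,\dots,z_\ell)$ uniformly from $(\F_q^*)^\ell$ and sends $(\lambda_{n,h})_{h\in[\ell]}$ to server $n$, where
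\[
\lambda_{n,h}=\begin{cases}
z_h\gamma_{n,h}&\text{if }\theta=1\text{ and }n\in\chi_1,\\
z_h\gamma_{n,h}^{-1}&\text{if }\theta=2\text{ and }n\notin\chi_1,\\
z_h&\text{otherwise.}
\end{cases}
\]
\item \textbf{Response Phase:} Server $n$ returns the $t$ symbols $\sum_{h=1}^\ell\lambda_{n,h}\,\xi_h^i\,c_n(h)$, for $0\le i<t$.
\end{itemize}
\noindent\rule{\linewidth}{1pt}

\begin{theorem}\label{thm:two}
Construction~1 is a correct and private scheme on a systematic MDS array code, and its rate is $(N-t)/N$. Hence $C(2,N,2t)=1-t/N$ for all $N>2t$.
\end{theorem}
\begin{proof}
The storage code is MDS by Lemma~\ref{lem:gamma}(i). For either value of $\theta$, each query is uniform on $(\F_q^*)^\ell$, which proves privacy.

Let $\theta=1$. The servers in $\chi_2$ supply the vectors $\sum_hz_h\xi_h^i\mathbf w_2(h)$ for $0\le i<t$. The user can therefore remove the contribution of $W_2$ from every parity answer. What remains, together with the answers from $\chi_1$, is the family \eqref{eq:E1} evaluated at $\mathbf u_h=z_h\mathbf w_1(h)$. This determines $W_1$.

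Let $\theta=2$. The servers in $\chi_1$ supply the vectors $\sum_hz_h\xi_h^i\mathbf w_1(h)$. In a parity answer, the factor $\gamma_{n,h}^{-1}$ cancels the factor $\gamma_{n,h}$ of $W_1$, so the contribution of $W_1$ can be removed. What remains, together with the answers from $\chi_2$, is \eqref{eq:E2} evaluated at $\mathbf u_h=z_h\mathbf w_2(h)$. This determines $W_2$.

The download is $tN$ symbols and $L=t(N-t)$. The rate thus meets the bound \eqref{eq:U}.
\end{proof}

For instance, $C(2,7,4)=5/7$, whereas the scheme of \cite[Example~3]{XSLF} for these parameters has rate $9/14$.

\subsection{Construction for $(M\ge3,\,N>K+t,\,K=Mt)$}
The construction has two variants. Variant~A queries every server in every round. Variant~B leaves one server of each file idle in each round. The rounds only index parts of the queries: all queries are sent at once. Set
\[
(d,v)=\begin{cases}(1,\ 2t)&\text{in Variant A},\\(M-1,\ 2t-1)&\text{in Variant B},\end{cases}
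\qquad u=r-t-d,
\]
and assume that $u\ge0$. Let $\ell=(u+v)(u+1)^K$ and $q\ge K(u+1)+r$.

\medskip
\noindent\rule{\linewidth}{1pt}
\textbf{Construction 2: Schemes for $M\ge3$ and $N\ge K+t+d$}\\[-0.5em]
\rule{\linewidth}{0.5pt}
\begin{itemize}
\item \textbf{Storage System:} Choose pairwise distinct elements of $\F_q$, namely $\alpha_{j,s}$ for $j\in[K]$, $s\in\Z_{u+1}$, and $\alpha_n$ for $n\in[K+1:N]$. For $\bx\in\Z_{u+1}^K$, put $\alpha_n(\bx)=\alpha_{n,x_n}$ if $n\le K$, and $\alpha_n(\bx)=\alpha_n$ otherwise. The $\ell$ rows are indexed by $(\bx,h)\in\Z_{u+1}^K\times[u+v]$, and server $n$ holds the symbol $c_n(\bx,h)$ of each row. Every row satisfies
\begin{equation}\label{eq:pc}
\sum_{n=1}^Np(\alpha_n(\bx))\,c_n(\bx,h)=0\qquad\text{for all }p\in\F_q[X]\text{ with }\deg p<r.
\end{equation}

\item \textbf{Preparation:} There is one round for each $(\bx,\tau)\in\Z_{u+1}^K\times[t]$. Let $J_\tau=\{(i-1)t+\tau:i\in[M]\}$. In this round, the \emph{active} servers are all servers in Variant~A, and those outside $J_\tau$ in Variant~B.

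Let $j^*=(\theta-1)t+\tau$, and let $\be_j$ be the $j$th unit vector of $\Z_{u+1}^K$. We attach to the round the following polynomials $g_0$ and $g_{j,s}$, for $j\in J_\tau$ and $s\in[u]$. For $j\ne j^*$,
\begin{align*}
\text{Variant A:}\quad&g_0=1,&&g_{j,s}=X-\alpha_j(\bx+s\be_j);\\
\text{Variant B:}\quad&g_0=\prod_{k\in J_\tau\setminus\{j^*\}}\big(X-\alpha_k(\bx)\big),&&
g_{j,s}=\prod_{k\in J_\tau\setminus\{j^*\}}\big(X-\alpha_k(\bx+s\be_j)\big).
\end{align*}
In both variants, $g_{j^*,s}=g_0$.

\item \textbf{Query Phase:} The user draws a uniform bijection $\sigma:[v]\to[u+1:u+v]$ and uniform elements $z_{\bx,j,s}\in\F_q^*$, for $\bx\in\Z_{u+1}^K$, $j\in[K]$ and $s\in[u]$, all independently. In round $(\bx,\tau)$, an active server $n$ receives the coefficients
\begin{equation}\label{eq:coef}
\lambda_{n,j,s}=z_{\bx,j,s}\,\frac{g_{j,s}(\alpha_n(\bx))}{g_0(\alpha_n(\bx))},\qquad j\in J_\tau\setminus\{n\},\ s\in[u],
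\end{equation}
and an index $h_{n,\tau}$, defined as follows. If $n\notin\chi_\theta$, then $h_{n,\tau}=\sigma(\tau)$. A server $n\in\chi_\theta$ is active for exactly $v-t$ values of $\tau$, and for the $k$th smallest of these we set $h_{n,\tau}=\sigma(t+k)$.

\item \textbf{Response Phase:} For each round $(\bx,\tau)$ in which it is active, server $n$ returns the symbol
\begin{equation}\label{eq:ans}
c_n(\bx,h_{n,\tau})+\sum_{j\in J_\tau\setminus\{n\}}\sum_{s=1}^u\lambda_{n,j,s}\,c_n(\bx+s\be_j,s).
\end{equation}
\end{itemize}
\noindent\rule{\linewidth}{1pt}

\begin{theorem}\label{thm:many}
Let $M\ge3$. Both variants of Construction~2 are correct and private schemes on systematic MDS array codes. Variant~A applies for $N>K+t$ and has rate
\[
\frac{N-K+t-1}N=U-\frac1N .
\]
Variant~B applies for $N\ge K+t+M-1$ and has rate
\[
\frac{N-K+t-M}{N-M}=U-\frac{(M-1)K}{N(N-M)} .
\]
\end{theorem}
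\begin{proof}
For each $\bx$, the $N$ points $\alpha_n(\bx)$ are distinct, so \eqref{eq:pc} defines an $[N,K]$ MDS code in every row. The array code is therefore MDS, and the files can be placed on its first $K$ servers.

Fix a round $(\bx,\tau)$, and let $E$ consist of its active servers together with $j^*$. Then $\chi_\theta\subseteq E$, and every server in $E\setminus\chi_\theta$ is active. The polynomials of the round have degree at most $d$, and their definition gives three facts:
\begin{itemize}
\item[(a)] If $n\in E$, then $g_0$ and all $g_{j,s}$ with $j\ne n$ are nonzero at $\alpha_n(\bx)$.
\item[(b)] If $n\notin E$, then $g_0$ and all $g_{j,s}$ with $j\ne n$ vanish at $\alpha_n(\bx)$. This case occurs only in Variant~B, for $n\in J_\tau\setminus\{j^*\}$.
\item[(c)] The polynomial $g_{j,s}$ vanishes at $\alpha_j(\bx+s\be_j)$ if and only if $j\ne j^*$.
\end{itemize}
By (a), formula \eqref{eq:coef} defines nonzero coefficients for every $n\in E$.

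We first prove correctness. For $n\in E$, put
\begin{equation}\label{eq:y}
y_n=c_n(\bx,\sigma(\tau))+\sum_{j\in J_\tau\setminus\{n\}}\sum_{s=1}^u\lambda_{n,j,s}\,c_n(\bx+s\be_j,s).
\end{equation}
For $n\in E\setminus\chi_\theta$, this is the answer \eqref{eq:ans}, so the user knows it.

Let $0\le i<r-d=t+u$. Apply \eqref{eq:pc} to the row $(\bx,\sigma(\tau))$ with $p=X^ig_0$. For each $j\in J_\tau$ and $s\in[u]$, apply it to the row $(\bx+s\be_j,s)$ with $p=z_{\bx,j,s}X^ig_{j,s}$. Add all these equations, and note that $\alpha_n(\bx+s\be_j)=\alpha_n(\bx)$ whenever $n\ne j$. The terms from the row $(\bx,\sigma(\tau))$ and the terms with $n\ne j$ combine into multiples of $y_n$ for $n\in E$, and they vanish for $n\notin E$ by (b). By (c), the terms with $n=j$ survive only for $j=j^*$. We obtain
\begin{equation}\label{eq:dec}
\sum_{n\in E}\alpha_n(\bx)^i\,g_0(\alpha_n(\bx))\,y_n
+\sum_{s=1}^u\omega_s^i\,g_0(\omega_s)\,z_{\bx,j^*,s}\,c_{j^*}(\bx+s\be_{j^*},s)=0,
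\end{equation}
where $\omega_s=\alpha_{j^*}(\bx+s\be_{j^*})$.

The unknowns in these $t+u$ equations are the $t$ symbols $y_n$, $n\in\chi_\theta$, and the $u$ symbols $c_{j^*}(\bx+s\be_{j^*},s)$. The corresponding points $\alpha_n(\bx)$ and $\omega_s$ are distinct. By (a) and (c), the coefficient matrix is a Vandermonde matrix times an invertible diagonal matrix. Hence the user can solve for all the unknowns, in every round.

Now fix $n=(\theta-1)t+\tau_0\in\chi_\theta$. For any $\bx'$ and $s\in[u]$, the symbol $c_n(\bx',s)$ has been found in round $(\bx'-s\be_n,\tau_0)$. The double sums in \eqref{eq:ans} and \eqref{eq:y} for this server are therefore known in all rounds. Subtracting them from the decoded values $y_n$ gives $c_n(\bx,\sigma(\tau))$ for all $\bx$ and all $\tau\in[t]$. Subtracting them from the answers of server $n$ gives $c_n(\bx,\sigma(t+k))$ for all $\bx$ and all $k\in[v-t]$. This recovers all of $\bc_n$, and hence $W_\theta$.

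We turn to privacy. The rounds in which server $n$ is active, and the pairs $(j,s)$ for which it receives a coefficient, do not depend on $\theta$. Its indices $h_{n,\tau}$ are the values of $\sigma$ at distinct arguments, so they form a uniformly random sequence of distinct elements of $[u+1:u+v]$. Each of its coefficients is a nonzero constant times a variable $z_{\bx,j,s}$. No such variable occurs twice in its query, because $j$ determines $\tau$. The coefficients are thus independent, uniform on $\F_q^*$, and independent of the indices. So the query has the same distribution for every $\theta$.

Finally, there are $t(u+1)^K$ rounds, and $L=t(u+v)(u+1)^K$. Each round downloads $N$ symbols in Variant~A and $N-M$ symbols in Variant~B. Since $u+v$ equals $r+t-1$ and $r+t-M$, respectively, the stated rates follow.
\end{proof}

\subsection{Comparison}
We first compare the constructions with the upper bounds.

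\begin{theorem}\label{thm:main}
Let $M\ge2$, $K=Mt$ and $N>K$. Then $U-1/N\le C\le U$. Moreover:
\begin{itemize}
\item[(i)] $C=U$ if and only if $M=2$ or $N\le K+t$.
\item[(ii)] If $M\ge3$ and $N>K+t$, then \eqref{eq:main} holds.
\item[(iii)] Fix $0<\delta\le1/2$. As $M\to\infty$ with $\delta\le K/N\le1-\delta$,
\[
C=\frac{N-K+t-1+O(M^{-1/2})}N,
\]
where the implied constant depends only on $\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Equality holds for $N\le K+t$ by \cite[Thm.~10]{XSLF}, and for $M=2$ by Theorem~\ref{thm:two}. In all other cases it fails, by Theorem~\ref{thm:ub}(ii).

(ii) The left inequality is Theorem~\ref{thm:ub}(ii). Variant~A gives $N(U-C)\le1$. If the minimum on the right side of \eqref{eq:main} is less than $1$, then $r>(M-2)K+M\ge t+M-1$. In that case Variant~B applies and gives the right inequality. Parts (i) and (ii) together imply $U-1/N\le C\le U$.

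(iii) We have $t/r=K/(Mr)\le1/(\delta M)$, so $r>t$ for large $M$. Take $m=\lceil\sqrt M\,\rceil$. Since $N\le2(K-1)/\delta$, the condition $(m-1)N\le(M-1)(K-1)$ holds once $M$ is large in terms of $\delta$. Theorem~\ref{thm:ub}(i) and Variant~A then give $\eta_m\le N(U-C)\le1$. From \eqref{eq:eta},
\[
1-\eta_m=\frac{\frac r{m-1}+\frac{m(t+1)}2+2}{\frac{mr}{m-1}+\frac m2+2}
\le\frac1m+\frac{(m+2)t}r\le\frac1m+\frac{m+2}{\delta M}=O(M^{-1/2}).\qedhere
\]
\end{proof}

\begin{remark}
The ratio of the right side of \eqref{eq:main} to its left side is at most
\[
\frac{2r+3}{r-t}\left(1+\frac{2M-1}{\max\{(M-1)K,\ N-M\}}\right).
\]
For $M\ge3$ and $r\ge2t$, this is at most $7\cdot\frac{11}6<13$. The maximum in the denominator is at least $(M-1)\sqrt r$, so the ratio tends to $2$ as $r/t\to\infty$. In particular, $U-C=\Theta(N^{-2})$ when $M\ge3$ and $t$ are fixed and $N\to\infty$.
\end{remark}

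Next we compare Variant~A with the earlier rates. The scheme of \cite[Construction~2]{XSLF} exceeds $C_\oplus$ only above a threshold on $K/N$. For $t\ge3$, our scheme needs no such threshold.

\begin{proposition}
Let $M\ge3$ and $N>K+t$, and put $R_{\rm A}=(r+t-1)/N$.
\begin{itemize}
\item[(i)] If $N\ge K+t+3$, then $R_{\rm A}>\frac2{M+1}>\frac{N+K-t}{MN}$.
\item[(ii)] If $t\ge3$, then $R_{\rm A}>C_\oplus$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) We have $(M+1)(r+t-1)-2N=(M-1)(r-t)-(M+1)$, which is positive for $r-t\ge3$. The function $\frac{N+K-t}{MN}$ is strictly decreasing in $N$ and equals $\frac2{M+1}$ at $N=K+t$.

(ii) Put $\kappa=K/N$ and $S=\frac1M\sum_{i=0}^{M-1}\kappa^{-i}$. Then
\[
R_{\rm A}=1-\kappa+\frac{\kappa(t-1)}{Mt},\qquad C_\oplus=1-\kappa+\frac{\kappa}{MS},
\]
so we must show that $S-1>1/(t-1)$. Write $\kappa^{-1}=1+x$, where $x=r/K\ge\frac{t+1}{Mt}$. The binomial theorem and $M\ge3$ give
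\[
S-1\ge\frac{M-1}2\,x+\frac{(M-1)(M-2)}6\,x^2\ge\frac{t+1}{3t}+\frac{(t+1)^2}{27t^2}.
\]
For $t\ge4$, the last expression exceeds $1/3\ge1/(t-1)$. For $t=3$, it equals $124/243>1/2$.
\end{proof}

\section{Conclusion}\label{sec:end}
For $K=Mt$ and the storage pattern that places each file on $t$ systematic servers, we have determined the capacity to within $1/N$ for every number of servers. The value $1-(1-\frac1M)\frac KN$ is attained precisely when $M=2$ or $N\le K+t$. For $M\ge3$ and $N\ge K+2t$, the shortfall is determined up to an absolute constant factor. It is asymptotic to $1/N$ when $M\to\infty$ and the code rate stays away from $0$ and $1$.

We have not found the exact capacity for given $M\ge3$ and $N>K+t$, and the two sides of \eqref{eq:main} are not of the same order when $r-t$ is much smaller than $t$. We also do not know whether the rates of Construction~2 can be reached with a file size polynomial in $N$.

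\end{document}
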